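# One Hierarchy for Several Families of Location-Arc Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uncapacitated Location-Arc Routing Problems on an undirected graph, in which at most $p$ facilities are opened and each operates one route. We ask whether the facilities and their districts must be redesigned when $p$ or the objective changes, and prove that, up to a constant factor, they need not be. We construct in polynomial time a single sequence of solutions, in which each step closes one facility and hands its whole district to another. For every $p$, the corresponding solution is within a factor of 192 of the optimum for the total routing cost, the makespan, and every other monotone symmetric norm of the route costs. No factor below three is possible. No constant factor is possible if the facilities are capacitated, or if the limit $p$ is replaced with a budget on set-up costs.

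**Key words:** Arc routing; location; hierarchical solutions; all-norm approximation; worst-case analysis.

## 1 Introduction

In a Location-Arc Routing Problem (LARP), one selects facilities and designs routes from them that cover a given set of streets. Exact algorithms were developed by Ghiani and Laporte [7] and by Fernández, Laporte and Rodríguez-Pereira [6]. The latter authors studied six models. Two of these, the MC-$p$-LARP and the MM-$p$-LARP, open at most $p$ uncapacitated facilities and minimize the total routing cost and the makespan, respectively. Section 5.3 of [6] evaluates the optimal solutions of each model under the objective of the other, and reports average deviations above 100% on several sets of instances. It also examines the effect of varying $p$.

These experiments lead to a question. Facilities and districts last longer than the budgets and priorities that produced them. Is there one plan that remains good whichever value of $p$ and whichever objective are eventually adopted?

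When clients are served by direct trips, much is known. Gonzalez [8] and Mettu and Plaxton [15] obtained nested facility sets that are near-optimal for all $p$, for the $p$-center and the $p$-median problem, respectively. Dasgupta and Long [4], Plaxton [16] and Lin et al. [11] obtained nested districts as well. Each of these constructions concerns a single objective. This is unavoidable, since the median and center objectives conflict even for $p=2$ (see, e.g., [1]). An example consists of $k^2$ clients at each of the points $0$ and $1$ of a line, and one client at $k$.

For service by trees or tours, Even et al. [5] and Khani and Salavatipour [10] gave constant-factor algorithms for the makespan. The work closest to ours is that of Kaul, Luo, Mnich and Röglin [9], who construct tree covers that are near-optimal for all monotone symmetric norms at once. They treat either a given number of trees without depots, or a given set of depots that are all available. They do not select among candidate sites or relate the solutions for different numbers of trees. We know of no earlier simultaneous guarantee that includes the selection of sites, even for one value of $p$, and of none that holds along a nested sequence.

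Our aim is to answer the above question and to determine to which models the answer extends (see Table 1).

Table 1: Summary of results

| Restriction on the facilities | Required simultaneously | Best factor |
|---|---|---|
| At most $p$ | All norms and all $p$, with nested districts | Between 3 and 192 |
| At most $p$, with capacities | Total cost and makespan, one $p$ | Unbounded |
| Budget on set-up costs | Total cost and makespan, one budget | Unbounded |
| Budget that may be exceeded by a constant factor | All norms, one budget | Unbounded |

Our contributions are the following:

- We construct a sequence of pairwise mergers of districts that is near-optimal for every $p$ and every monotone symmetric norm. The limit $p$ is never exceeded, and either facility may be retained in each merger.
- We prove a lower bound on the trade-off between the MC-$p$-LARP and the MM-$p$-LARP.
- We show that capacities or a budget on set-up costs rule out any constant guarantee, even without nesting.

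Section 2 states the main theorem and derives the bounds on which it rests. The hierarchy is built in Section 3 and analyzed in Section 4. Section 5 gives the negative results, and conclusions follow in Section 6. One proof is deferred to Appendix A.

## 2 Hierarchies of Location-Arc Routing Solutions

Let $G=(V,E)$ be a connected undirected graph with integer edge costs $c_e\ge0$. Rational costs can be scaled. Let $R\subseteq E$ be a non-empty set of required edges, and $D\subseteq V$ a non-empty set of potential locations, or *sites*. A *route* $W$ is a closed walk from a site, and its cost $c(W)$ counts all traversals.

A *solution* $S$ consists of a set of open facilities, one route for each, and an assignment of every required edge to a route that traverses it. The edges assigned to a route form its *district*. We assume that districts are non-empty, since a facility with an empty district can be closed.

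The *cost vector* of $S$ lists its route costs, padded with zeros to length $|D|$. We denote by $\mathrm{Top}_\ell(S)$ the sum of its $\ell$ largest entries. Thus $\mathrm{Top}_1$ is the makespan and $\mathrm{Top}_{|D|}$ is the total cost. We write $a^+=\max\{a,0\}$ and $w(X)=\sum_{x\in X}w_x$.

**Definition 2.1** *A* hierarchy *is a sequence of solutions $S_n,\dots,S_1$ in which $S_p$ has $p$ open facilities and, for $p<n$, arises from $S_{p+1}$ by a* merger*. In a merger, one facility is closed and its district is added to that of another open facility, which receives a new route. All other districts and routes are unchanged. For $p>n$ we set $S_p=S_n$.*

**Theorem 2.2** *One can compute in polynomial time a hierarchy such that*
$$\mathrm{Top}_\ell(S_p)\le 192\,\mathrm{Top}_\ell(S^*)$$
*for all $p\ge1$, all $1\le\ell\le|D|$, and all solutions $S^*$ with at most $p$ open facilities.*

If $x,y\ge0$ satisfy $\mathrm{Top}_\ell(x)\le\mathrm{Top}_\ell(y)$ for all $\ell$, then $\|x\|\le\|y\|$ for every monotone symmetric norm [13]. Hence $S_p$ is within a factor of 192 of the optimum for each such norm, and in particular for both the MC-$p$-LARP and the MM-$p$-LARP. If all sites have the same set-up cost, then whatever its value, some $S_p$ is also within this factor for the MC-LARP of [6], which minimizes set-up plus routing costs.

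**Remark 2.1** Each facility operates one route, as in the makespan formulation of [6]. A route may pass through other facilities, as in the problem definition of [6, Section 2]. We do not impose the further restriction used in the two-index formulation of that paper. A customer located at a vertex can be represented by a required pendant edge of cost zero, so Theorem 2.2 also covers node routing.

### 2.1 Spanning tree bounds

Let $\mathrm{dist}$ denote shortest path distance in $G$, where an edge is regarded as the set of its two ends. Put $h(e)=2\,\mathrm{dist}(e,D)$. For $\lambda\ge0$, consider the complete graph on $R\cup\{o\}$, where $o$ is a new vertex. It has a *link* $ef$ of weight $\mathrm{dist}(e,f)$ for each pair of required edges, and a *root edge* $oe$ of weight $h(e)+\lambda$ for each $e\in R$.

Fix an order of the links by non-decreasing weight. Let $M$ be the tree produced by Kruskal's algorithm on the links alone. Let $P_\lambda$ be the tree it produces on the whole graph, when the links keep their order and precede root edges of equal weight. The algorithm accepts an edge exactly when its ends are not connected by earlier edges. Consequently:

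- every link of $P_0$ belongs to $P_\lambda$;
- every link of $P_\lambda$ belongs to $M$;
- every link of $M$ of weight at most $\lambda$ belongs to $P_\lambda$.

Root $P_\lambda$ at $o$, and let $\pi_\lambda(e)$ be $c_e$ plus the weight of the parent edge of $e$. This adapts the cost allocation of Bird [3].

We expand $M$ into a tree $T$. Its *nodes* are two private copies of the ends of each required edge. Its edges are the required edges and the links of $M$, each link joining two copies that attain its weight. Every edge of $T$ represents a path of $G$ with the same cost.

Let $F_\lambda$ be the spanning forest of $T$ formed by the required edges, the links of $P_0$, and the links of $M$ of weight at most $\lambda$. This forest grows with $\lambda$. For a component $C$ of $F_\lambda$, we denote its cost by $c(C)$ and its non-empty set of required edges by $R_C$.

**Proposition 2.3** *Let $\lambda\ge0$.*

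a) *A route that traverses required edges from $i\ge2$ components of $F_\lambda$ costs at least $i\lambda$.*

b) *If a route $W$ traverses all edges of $X\subseteq R$, then $\pi_\lambda(X)\le c(W)+\lambda$.*

c) *Every component $C$ of $F_\lambda$ satisfies $c(C)+\lambda\le\pi_\lambda(R_C)$.*

**Proof:** a) If $e$ and $f$ lie in different components, the path joining them in $M$ contains a link heavier than $\lambda$. Since $M$ is a minimum spanning tree, $\mathrm{dist}(e,f)>\lambda$. Select one traversal of a required edge in each of the $i$ components. Each of the $i$ portions of the closed walk between these traversals costs more than $\lambda$.

b) Let $e_1,\dots,e_i$ be the edges of $X$ in order of first traversal. Then
$$c(W)\ge c(X)+\sum_{j<i}\mathrm{dist}(e_j,e_{j+1})+\min\{h(e_1),h(e_i)\}.$$
In $P_\lambda$, replace the parent edges of $X$ with the links $e_je_{j+1}$ and the cheaper of $oe_1$ and $oe_i$. The result is connected, so the removed edges weigh no more than the added ones. This gives the inequality.

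c) The links of $C$ form a subtree of $P_\lambda$ on $R_C$. They are the parent edges of all members of $R_C$ except the one closest to $o$. The parent edge of that member is a root edge or a link of $M$ outside $F_\lambda$, and so weighs at least $\lambda$. ■

## 3 Construction of the hierarchy

We first build a solution with no limit on the number of facilities, and then merge its districts. Both stages use the following form of the tree splitting in [5].

**Proposition 3.1** *Given a rooted tree with non-negative node weights and a threshold $s>0$, one can partition the nodes into* groups *with the following properties.*

- *Every group weighs at least $s$, except possibly the one containing the root.*
- *Every group $Q$ has a* center *$z$, not necessarily in $Q$, such that each node of $Q\setminus\{z\}$ has its parent in $Q\cup\{z\}$. The root is the center of its own group.*
- *The set $Q\setminus\{z\}$ weighs less than $2s$, and less than $s$ if $z\in Q$.*

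**Proof:** Process the nodes from the leaves upward. When $z$ is reached, each child has passed up a possibly empty set of weight less than $s$. While these sets weigh at least $s$ in total, remove a minimal subfamily of weight at least $s$, and declare its union a group with center $z$. Then add $z$ to the union of the remaining sets. Declare the result a group with center $z$ if it weighs at least $s$ or if $z$ is the root. Otherwise, pass it up. ■

### 3.1 The initial solution

The bound of this subsection is an arc routing counterpart of the fixed-depot theorem of [9]. We need our own construction because the mergers require the additional local inequality (3).

Each component of $F_0$ contains exactly one required edge $e$ adjacent to $o$ in $P_0$. Root the component at an end of $e$ closest to $D$, and call a site nearest to this end its *home*.

Different components have different homes. Indeed, if $oe,of\in P_0$ gave the same home, then $\mathrm{dist}(e,f)\le\max\{h(e),h(f)\}$. Kruskal's algorithm would then have rejected the later of the two root edges.

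Give the root of each component the *mass* $h(e)$. Give any other node $v$ a mass $m_v$ equal to the cost of its parent edge. The two nodes of a required edge $e$ then have total mass $\pi_0(e)$.

Let $\rho(v,d)$ be the least cost of a route from site $d$ that traverses the required edge of $v$. Clearly $\rho(v,d)\ge2\,\mathrm{dist}(v,d)$, and Proposition 2.3b gives $\rho(v,d)\ge m_v$.

The next proposition shares the sites fractionally among the nodes. It is proved in Appendix A.

**Proposition 3.2** *One can compute in polynomial time* levels *$r_v>0$ and numbers $x_{vd}\ge0$ such that, with $\mu_v=m_v/r_v$,*
$$\sum_d x_{vd}=\mu_v,\qquad \sum_v x_{vd}\le1,\qquad x_{vd}=0\ \text{ if }\rho(v,d)>r_v. \tag{1}$$
*Moreover, for every $\tau\ge0$ and every solution $S^*$,*
$$\sum_v\mu_v(r_v-\tau)^+\ \le \sum_{W\in S^*:\ c(W)>\tau}c(W). \tag{2}$$

**Proposition 3.3** *One can compute in polynomial time a solution $S^0$ with $\mathrm{Top}_\ell(S^0)\le16\,\mathrm{Top}_\ell(S^*)$ for all $\ell$ and all solutions $S^*$. One can also select distinct nodes of $T$, called* anchors*, one on each route of $S^0$, with the following property. Let $\sigma_v$ be the cost of the route anchored at $v$, or zero if there is none. Then, for every $\lambda\ge0$ and every component $C$ of $F_\lambda$,*
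$$\sigma(C)\le5\,\pi_0(R_C). \tag{3}$$

**Proof:** If $m_v>0$, then $x_{vd}>0$ for some $d$, so $r_v\ge\rho(v,d)\ge m_v$. Hence $\mu_v\le1$ for all $v$.

Apply Proposition 3.1 to each component of $F_0$, with weights $\mu$ and threshold 2. Call a group $Q$ *full* if $\mu(Q)\ge2$, and *residual* otherwise. All groups satisfy $\mu(Q)<4$, and a residual group contains the root of its component.

The nodes of $Q$ and their parent edges form a connected subgraph. Doubling it gives a closed walk, to which we assign the required edges among these parent edges. Every required edge is thus assigned once.

We connect the full groups to sites by filtering, as in [12]. Let $r_Q$ be the least value such that the nodes of $Q$ of level at most $r_Q$ have $\mu$-weight at least one. By (1) and Hall's theorem, the full groups can be matched to distinct sites $d_Q$ such that $\rho(v,d_Q)\le r_Q$ for some $v\in Q$. Adding a round trip from $d_Q$ to $v$ gives a route of cost at most $2m(Q)+r_Q$. The nodes of $Q$ of level at least $r_Q$ also have $\mu$-weight at least one, so $r_Q\le m(Q)$.

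A residual group is connected to its home. The mass of the root pays for this round trip, so the route costs at most $2m(Q)$.

Each site receives at most one full and one residual group. Concatenate the walks at each site, and discard the routes with empty districts. This defines $S^0$.

Anchor each route at a node of whichever of its groups has the larger mass. The route costs at most five times that mass. Groups are disjoint and each lies in one component of $F_0\subseteq F_\lambda$, which proves (3).

Finally, let $\Lambda=\mathrm{Top}_\ell(S^*)$ and $\tau=\Lambda/\ell$. Fewer than $\ell$ routes of $S^*$ cost more than $\tau$, so the right-hand side of (2) is at most $\Lambda$. Put $\varepsilon(Q)=\sum_{v\in Q}\mu_v(r_v-\tau)^+$. Then $m(Q)\le\tau\mu(Q)+\varepsilon(Q)$ for every group, and $r_Q\le\tau+\varepsilon(Q)$ for every full group. A full group therefore contributes at most $9\tau+3\varepsilon(Q)$, and a residual group at most $4\tau+2\varepsilon(Q)$. By (2), any $\ell$ routes of $S^0$ cost at most $13\ell\tau+3\Lambda=16\Lambda$. ■

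### 3.2 The mergers

From now on, $T$ has one arbitrary fixed root, and the parents of nodes refer to this root. The *top node* of a component is its node closest to the root. For a set of nodes $Z$, let $H(Z)$ be the smallest subtree of $T$ containing $Z$.

We maintain a partition of the nodes into *cells*, together with a spanning forest of $T$, subject to two conditions:

**C1:** Every cell lies in one component of the forest. The cells of a component form a rooted *cell tree*, whose root, the *top cell*, contains the top node.

**C2:** If a node of a cell $Z$ is not a top node, its parent lies in $Z\cup H(Z^+)$. Here $Z^+$ is the parent of $Z$ in the cell tree, and $H(Z^+)$ is empty for a top cell.

A cell need not induce a connected subgraph. However, following parents in C2 shows that $Z\cup H(Z^+)$ does, so that, as sets of nodes,
$$H(Z)\subseteq Z\cup H(Z^+). \tag{4}$$

Initially the forest has no edges and the cells are singletons. Phase $k=0,1,\dots$ uses the parameters
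$$\beta_k=2^k/100,\qquad\lambda_k=2\beta_k,\qquad s_k=22\beta_k,$$
and has three steps.

1. Enlarge the forest to $F_{\lambda_k}$. Each added edge joins a former top node to its parent. Make the cell of that node a child of the cell of its parent. This preserves C1 and C2.
2. Give each node $v$ the weight $\omega_v$, equal to $\sigma_v$ plus twice the cost of its parent edge in the forest, if it has one. Apply Proposition 3.1 to each cell tree, with weights $\omega(Z)$ and threshold $s_k$.
3. Replace each group of cells with its union $Y$. Let $Z$ be the center of the group. If $Z\not\subseteq Y$, the parent of $Y$ is the new cell containing $Z$. If $Z\subseteq Y$, it is the new cell containing $Z^+$, unless $Z$ is a top cell, in which case so is $Y$.

In the procedure of Proposition 3.1, the parent of a group is declared after the group itself, so step 3 preserves C1. We stop when one cell remains. This happens at the latest when $F_{\lambda_k}=T$ and $s_k$ exceeds the total weight, hence after polynomially many phases.

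Two quantities measure the cost of serving a cell. The first is
$$\varphi(Z)=\sigma(Z)-\max_{v\in Z}\sigma_v+2c(H(Z)),$$
which is monotone under inclusion. The second, $\psi(Z)$, is twice the cost of those edges of $H(Z)$ that are not parent edges of nodes of $Z$.

**Proposition 3.4** *After phase $k$, condition C2 holds, and every cell $Y$ satisfies $\varphi(Y)\le4s_k$ and $\psi(Y)\le2s_k$. If $Y$ is a top cell, then $\psi(Y)=0$.*

**Proof:** We use induction on $k$. Before the phase, all cells satisfy $\varphi\le2s_k$ and $\psi\le s_k$, and this includes the initial singletons. Let $Y$ be a new cell with center $Z$, and put $B=Y\setminus Z$ and $K=B\cup H(Z)$.

Descend the cell tree from $Z$ through the old cells in $B$. If $Z'$ is such a cell and $H(Z'^+)\subseteq K$, then (4) gives $H(Z')\subseteq K$, and C2 places the parents of all nodes of $Z'$ in $K$. Thus every node of $B$ has its parent in $K$. It follows that every edge of $H(Y)$ lies in $H(Z)$ or is the parent edge of a node of $B$. Consider two cases.

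a) $Z\not\subseteq Y$. Then $Y=B$ and $Z\subseteq Y^+$, so C2 holds for $Y$. Moreover, $\varphi(Y)\le\omega(B)+2c(H(Z))\le4s_k$, and $\psi(Y)\le2c(H(Z))\le2s_k$.

b) $Z\subseteq Y$. By (4), $K\subseteq Y\cup H(Z^+)\subseteq Y\cup H(Y^+)$. Together with C2 for $Z$, this gives C2 for $Y$. Moreover, $\varphi(Y)\le\varphi(Z)+\omega(B)\le3s_k$, and $\psi(Y)\le\psi(Z)$.

For a top cell, (4) shows that $H(Y)$ has no nodes outside $Y$, so $\psi(Y)=0$. ■

We can now define the hierarchy. To each node set $Z$ containing anchors we associate a district and a route. The district is the union of the districts of $S^0$ anchored in $Z$. The route joins the corresponding routes of $S^0$ by doubling the smallest subtree of $T$ containing their anchors. It passes through all their facilities, and costs at most
$$\sigma(Z)+2c(H(Z))=\max_{v\in Z}\sigma_v+\varphi(Z). \tag{5}$$

Start from $S^0$, and carry out step 3 of each phase by uniting two sets at a time, in any order. If both sets contain anchors, the union is a merger, and we keep either of their two facilities. Otherwise the solution does not change. This yields a hierarchy $S^0=S_n,\dots,S_1$ in polynomial time.

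## 4 Worst-case analysis

The main difficulty arises when the routes of $S^*$ are typically much cheaper than the current threshold. The next proposition shows that in this case the number of cells is close both to the number of components and to $p$.

Let $S^*$ have at most $p$ open facilities, and put $\Lambda=\mathrm{Top}_\ell(S^*)$. Consider the end of phase $k$, and write $\beta=\beta_k$ and $\lambda=2\beta$. Let $F_\lambda$ have $j$ components, and let there be $N$ cells. Put
$$u=N-j,\qquad \nu=N-p.$$

Call a route of $S^*$ *short* if it costs at most $\beta$, and *long* otherwise. By Proposition 2.3a, the district of a short route lies in one component. Let $a_C$ be the number of short routes serving component $C$. Let $t_C$ be the cost of one of them, with $t_C=0$ if $a_C=0$. Finally, put
$$\Delta=\sum_C\big(\omega(C)-7t_C\big)^+.$$

**Proposition 4.1** *If $\Lambda\le\ell\beta$, then*
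$$15\beta u\ \le\ \Delta\ \le\ 10.5\Lambda+11\beta(u-\nu). \tag{6}$$
*In particular, $4\beta u+11\beta\nu\le10.5\Lambda$.*

**Proof:** A component with $i\ge2$ cells has weight at least $22\beta(i-1)$. Since $t_C\le\beta$, it contributes at least $15\beta(i-1)$ to $\Delta$. This proves the first inequality.

For the second, put $q(e)=5\pi_0(e)+2\pi_\lambda(e)$. By Proposition 2.3b, the district of a route $W$ has $q$-weight at most $7c(W)+4\beta$. By (3) and Proposition 2.3c,
$$\omega(C)=\sigma(C)+2c(C)\le q(R_C)-4\beta.$$
Let $q_C$ be the $q$-weight of the edges of $R_C$ assigned to long routes. We obtain
$$\big(\omega(C)-7t_C\big)^+\le\begin{cases}q_C+11\beta(a_C-1)&\text{if }a_C\ge1,\\ q_C-4\beta&\text{if }a_C=0.\end{cases} \tag{7}$$

Let $L$ be the number of long routes, and $y$ the number of components with $a_C=0$. Since $\Lambda\le\ell\beta$, we have $L<\ell$, so the long routes cost at most $\Lambda$ in total. Hence
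$$\sum_Cq_C\le7\Lambda+4\beta L,\qquad\sum_{C:\,a_C\ge1}(a_C-1)\le(p-L)-(j-y).$$
Summing (7) now gives
$$\Delta\le7\Lambda+7\beta(y-L)+11\beta(p-j).$$

Each of the $y$ components without a short route is served by a long route. By Proposition 2.3a, a route $W$ serves at most $1+c(W)/\lambda$ components. Therefore $y-L\le\Lambda/(2\beta)$. Since $p-j=u-\nu$, inequality (6) follows. ■

**Proof of Theorem 2.2:** Let $n_k$ be the number of open facilities after phase $k$. For distinct routes of $S_p$, the maxima in (5) are the costs of distinct routes of $S^0$. By Proposition 3.3, any $\ell$ of these maxima sum to at most $16\Lambda$.

If $p\ge n_0$, every route of $S_p$ is associated with a subset of a cell of phase 0, for which $\varphi\le4s_0<1$. Costs are integer, so (5) gives $\mathrm{Top}_\ell(S_p)\le16\Lambda$.

Otherwise, choose $k$ with $n_{k+1}\le p<n_k$, and use the above notation for phase $k$. Every route of $S_p$ is associated with a subset of a cell of phase $k+1$, for which
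$$\varphi\le4s_{k+1}=176\beta. \tag{8}$$
Consider two cases.

a) $\Lambda>\ell\beta$. By (5) and (8), $\mathrm{Top}_\ell(S_p)\le16\Lambda+176\ell\beta\le192\Lambda$.

b) $\Lambda\le\ell\beta$. Select at most $\ell$ routes of $S_p$. Since the end of phase $k$ there have been $n_k-p\le\nu$ mergers. By (5) and (8), the selected routes created by these mergers cost at most $16\Lambda+176\beta\nu$.

Every other selected route belongs to a cell $Z$ of phase $k$, and costs at most $\omega(Z)+\psi(Z)$. These cells lie in at most $\ell$ components. The non-zero values $t_C$ of these components are costs of distinct routes of $S^*$, so the terms $\omega(Z)$ sum to at most $\Delta+7\Lambda$. Only $u$ cells are not top cells, so by Proposition 3.4 the terms $\psi(Z)$ sum to at most $44\beta u$. Proposition 4.1 now yields
$$\begin{aligned}\mathrm{Top}_\ell(S_p)&\le23\Lambda+\Delta+44\beta u+176\beta\nu\\&\le33.5\Lambda+55\beta u+165\beta\nu\\&\le33.5\Lambda+15(4\beta u+11\beta\nu)\ \le\ 191\Lambda.\qquad■\end{aligned}$$

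## 5 Cross-comparison of the models

The lower bounds of this section concern a single solution, so they hold even without nesting. The first shows that the constant of Theorem 2.2 cannot be replaced with one smaller than three.

**Proposition 5.1** *Let $\alpha>1$ and $\gamma<2+2/(\alpha-1)$. There is an instance in which no solution is within a factor $\alpha$ of the optimum for the MM-$p$-LARP and within a factor $\gamma$ for the MC-$p$-LARP.*

**Proof:** Take a cycle of $k^2$ required edges of unit cost. Join each of its vertices to a private site by an edge of cost $k$, and let $p=k^2$. The optimal makespan is at most $2k+2$, and the optimal total cost is at most $k^2+2k$.

Consider a solution of makespan at most $\alpha(2k+2)$, which is less than $k^2$ for large $k$. Each route misses an edge of the cycle. It therefore lies in a tree and traverses each of its edges at least twice. A route serving $i$ edges thus costs at least $2k+2i$, which implies $i\le(\alpha-1)k+\alpha$. The total cost is at least
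$$2k^2+\frac{2k^3}{(\alpha-1)k+\alpha}.$$
Its ratio to $k^2+2k$ tends to $2+2/(\alpha-1)$. ■

In the capacitated models of [6], each facility has an upper bound on the size of its district.

**Proposition 5.2** *For every integer $k\ge2$, there is an instance with unit capacities and $|R|=|D|=p=k^2$ in which every feasible solution has total cost or makespan at least $k$ times the corresponding optimum.*

**Proof:** Take a path $v_0,\dots,v_p$ of unit-cost edges, and add an edge $v_0v_p$ of cost $k$. The sites are $v_0,\dots,v_{p-1}$. Attach a required pendant edge of cost zero to each of $v_1,\dots,v_p$.

Serving the edge at $v_i$ from $v_{i-1}$, for all $i$, gives makespan 2. Serving the edge at $v_p$ from $v_0$, and all others on the spot, gives total cost $2k$.

In any feasible solution, each site serves exactly one edge. A route using $v_0v_p$ costs at least $2k$. If no route uses it, then every edge $v_{i-1}v_i$ is traversed at least twice, since there are $i$ sites and only $i-1$ required edges before it. The total cost is then at least $2k^2$. ■

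Finally, suppose that the facilities are uncapacitated and that the limit $p$ is replaced with a budget of 1 on the total set-up cost.

**Proposition 5.3** *Let $k\ge2$ be an integer.*

a) *There is an instance in which every solution within budget has total routing cost or makespan at least $k$ times the corresponding optimum.*

b) *There is an instance in which every solution $S$ of set-up cost at most $k$ satisfies $\mathrm{Top}_\ell(S)\ge(k/6)\,\mathrm{Top}_\ell(S^*)>0$, for some $\ell$ and some $S^*$ within budget.*

**Proof:** Both instances consist of regions, joined by edges so expensive that the claim holds for any solution using one of them. We may thus assume that every route stays in one region.

a) Each region is an edge with a required pendant edge of cost zero at both ends. One end is a free site and the other is a paid site. In one region, the edge costs $k$ and the paid site costs 1. In each of $k^2$ further regions, the edge costs 1 and the paid site costs $k^{-2}$.

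If the first paid site is opened, no other paid site can be. The total routing cost is then at least $2k^2$, and makespan 2 is attainable. If it is not opened, the makespan is at least $2k$, and total routing cost $2k$ is attainable.

b) Take $m=k^2$ regions. Region $i$ is a star with $k^{2i+1}$ required edges, each of cost $k^{m-i}$. Its hub is joined at zero cost to $k^{2i}$ free sites, and to $k^{2i+1}$ sites of set-up cost $k^{-(2i+1)}$.

The solution $S$ spends at most $1/k$ in some region $i$, and so opens at most $2k^{2i}$ facilities there. Their routes cost at least $2k^{m+i+1}$ in total. For $\ell=k^{2i}$, it follows that $\mathrm{Top}_\ell(S)\ge k^{m+i+1}$.

Let $S^*$ serve one edge from each paid site of region $i$, and $k$ edges from each free site of the other regions. Its routes in regions $1,\dots,i-1$ cost at most $4k^{m+i}$ in total, and each of its other routes costs at most $2k^{m-i}$. Hence $\mathrm{Top}_\ell(S^*)\le6k^{m+i}$. ■

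## 6 Conclusions

We have shown that, for uncapacitated location-arc routing with one route per facility, a single sequence of mergers is within a constant factor of the optimum for every limit on the number of facilities and every monotone symmetric norm. This property fails for service by direct trips. It also fails under capacities or a budget on set-up costs, so it distinguishes the two uncapacitated cardinality-constrained models from these variants.

The best constant remains undetermined between 3 and 192. Our upper bound is a worst-case guarantee that we do not expect to be tight, and we have not tested the construction computationally. The proof leaves free both the order of the mergers within a phase and the facility retained in each, and these choices are a natural place to look for an improvement.

## Appendix A: Computation of the levels

The procedure below is related to lexicographically optimal flows [14] and to fractional all-norm scheduling [2]. The difference is that the set of sites available to a node shrinks with its level.

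**Proof of Proposition 3.2:** Nodes of mass zero receive an arbitrary positive level and are then ignored. Every other node is either *active*, with a common decreasing level $t$, or *frozen*, with a fixed level. Its *demand* is its mass divided by its level. The demand is held in one or two *parcels*, each with a list of sites. An active node has only one parcel.

For $B\subseteq D$, let $g(B)$ be the total demand of the parcels whose lists are contained in $B$. We maintain
$$g(B)\le|B|\qquad\text{for all }B\subseteq D. \tag{9}$$
Call $B$ *tight* if equality holds. The function $g$ is supermodular, so a union of tight sets is tight. Let $B^*$ be the largest tight set.

Initially all nodes are active with list $D$, and $t$ exceeds both the total mass and every $\rho(v,d)$. While active nodes remain, apply the first applicable rule.

1. If the list of an active node is contained in $B^*$, freeze the node.
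2. If an active node $v$ lists a site $d$ with $\rho(v,d)=t$, move as much of its demand as (9) permits to a parcel with the same list minus $d$. If all the demand moves, $v$ stays active with the shorter list. Otherwise the shorter list is contained in a tight set, and we freeze $v$.
3. Decrease $t$ until rule 1 or rule 2 applies.

Rule 3 preserves (9). It stops at a positive value of $t$, because active demands grow without bound as $t$ tends to zero. No value $g(B)$ ever decreases, so tight sets stay tight.

The list of an active node $v$ contains all sites with $\rho(v,d)<t$, and none with $\rho(v,d)>t$. Hence, from the moment $v$ is frozen at level $r_v$,
$$\{d:\rho(v,d)<r_v\}\subseteq B^*. \tag{10}$$
At termination, (9) is Hall's condition for sending the parcels fractionally to their listed sites, each of capacity one. This gives (1).

To prove (2), let $X=\{v:m_v>0,\ r_v>\tau\}$, which we may assume is non-empty. Let $A$ be the set of sites $d$ with $\rho(v,d)\le\tau$ for some $v\in X$.

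Consider the first moment, after the last node of $X$ is frozen, at which rule 3 begins or the procedure ends. The frozen nodes are then exactly those of $X$, and no active list is contained in $B^*$. With (10), this gives
$$\mu(X)\ge g(B^*)=|B^*|\ge|A|.$$

By Proposition 2.3b with $\lambda=0$, the nodes in the district of a route $W$ of $S^*$ have mass at most $c(W)$. If they include a node of $X$ and $c(W)\le\tau$, then the facility of $W$ lies in $A$. Since each facility has one route,
$$m(X)\le\tau|A|+\sum_{W\in S^*:\ c(W)>\tau}c(W).$$
The left-hand side of (2) equals $m(X)-\tau\mu(X)$, so (2) follows.

Each application of rule 1 or 2 freezes a node or shortens a list, so there are $O(|R||D|)$ steps. Each step reduces to polynomially many linear programs of transportation type, with $1/t$ as a variable in rule 3. Every new value of $1/t$, and every amount moved in a partial transfer, is fixed by one equation that is linear in these quantities, with coefficients of polynomial size. Together they solve a triangular linear system, and so have polynomial encoding length. ■
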